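# An Asymptotically Exact Power–Battery Tradeoff for Energy Beamforming in Large Homogeneous Networks With Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we determine how large the batteries of a wireless powered network must be for energy beamforming to operate at a given average power. An access point with $K$ antennas must keep $N$ statistically identical nodes from ever running out of energy. The channels are i.i.d. Rayleigh and known causally, the energy demands are bounded and i.i.d., and there is no peak power limit. We first let $N,K\to\infty$ with $K/N\to y$. We then find the smallest battery that permits a power within a factor $1+\Delta$ of the large-battery optimum. A closed-form arccosine formula gives this battery up to a factor $1+o(1)$ whenever $y$ and $\Delta$ are bounded and $y\Delta\to0$. An eigenvector beamformer with nonlinear battery weights attains the formula, and we prove that no causal policy does better. In particular, for small $y$, batteries holding on the order of $\sqrt{N/K}$ frames of demand are necessary and sufficient for any fixed fraction of the beamforming gain.

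**Index Terms**—Wireless powered networks, energy beamforming, finite battery, stochastic optimal control, large-system analysis.

## I. INTRODUCTION

Radio frequency (RF) energy transfer allows one access point (AP) to power many small devices. A multi-antenna AP saves power by pointing its beam in whichever direction the current fading favors. The nodes that the beam misses must then live on stored energy, and small devices have little storage. Therefore, a basic design question is how much battery a given power saving requires.

Choi and Kim [1] formulated energy beamforming as a stochastic control problem. Their AP transmits along the principal eigenvector of a weighted sum of channel matrices, where the weight of a node is its energy deficit. Their analysis guarantees a power gap $\Delta$ with batteries of order $1/\Delta$. A controller of this type was demonstrated on a testbed in [2]. The approach was extended to multi-hop networks in [3], where smaller batteries are obtained by allowing some data to be dropped, as in [4]. These works give sufficient battery sizes for particular algorithms. They do not determine the necessary size or its dependence on the numbers of nodes and antennas.

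In this paper, we solve this problem for a large network of identical nodes in Rayleigh fading. We keep the energy transfer model of [1] and represent the uplink by a random energy demand. Energy is measured in units of the mean demand per frame, and $\sigma^2$ is the second moment of the demand. Let $K/N\to y$, and let $\Delta$ be the permitted relative excess power. We prove that, as $\Delta\to0$ and uniformly for bounded $y$, the minimum battery capacity is

$$
(1+o(1))\,\sigma^2\,\frac{\arccos\!\big(\frac{\Delta}{2\sqrt y}-1\big)}{\sqrt{\Delta(4\sqrt y-\Delta)}},\tag{1}
$$

where the expression is continued analytically for $\Delta\ge4\sqrt y$. Theorem 1 in Section IV-D also covers fixed $\Delta$ as $y\to0$. To our knowledge, this is the first power–battery tradeoff for multi-node energy beamforming in which the achievable and converse bounds match, including the constant.

In related work, inverse-square laws for a single queue or battery appear, up to logarithmic factors, in [5] and [6]. The cotangent drift that we use is known to confine one Brownian particle at the least causal quadratic cost [7]. A Brownian control problem with a quadratic drift budget also arises as the mean-field limit of online vector balancing [8]. In our problem, a single beam must produce the drifts of all nodes. A converse must also cover policies that vary the power over time or try to suppress the randomness of the harvests.

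We use two ideas. First, the antennas form an additive budget: multiplying the mean harvest of a node by $(1+u)^2$ costs $u^2$ antennas. This reduces the design to a Markov chain for one node. Second, the converse uses a Lyapunov function that weights the batteries by rank. Fading forces the nodes to exchange ranks frequently, and compensating for these exchanges costs power. A balance between drift and rank exchanges is familiar from rank-based diffusions [9]. Here we prove it as an inequality for every causal beamforming policy.

Section II describes the system model, and Section III formulates the problem. Section IV gives the algorithm, the converse, and the main theorem. Section V evaluates the formula, and Section VI concludes. The proofs are in the appendices.

## II. SYSTEM MODEL

### A. RF Energy Transmission Model

An AP with $K$ antennas powers $N$ single-antenna nodes. The channel vector of node $n$ at frame $t$ is the row $\mathbf g_{t,n}$ of $\mathbf G_t\in\mathbb C^{N\times K}$. All entries of all $\mathbf G_t$ are independent $\mathcal{CN}(0,1)$. A beamforming vector $\mathbf w_t\in\mathbb C^K$ has power $\|\mathbf w_t\|^2$, and node $n$ harvests

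$$R_{t,n}=|\mathbf g_{t,n}\mathbf w_t|^2 .$$

The common path loss and harvesting efficiency are absorbed in the unit of power.

### B. Energy Queue and Data Queue Model

Node $n$ demands the energy $C_{t,n}$ at frame $t$. The demands are independent of the channels and are i.i.d. copies of a fixed random variable $C\in[0,\bar c]$ with $\mathbb E[C]=1$ and $\mathbb E[C^2]=\sigma^2$. A battery of capacity $b$ starts full and evolves as

$$
B_{t+1,n}=\min\{B_{t,n}+R_{t,n}-C_{t,n},\,b\}.\tag{2}
$$

A *causal policy* chooses $\mathbf w_t$ from the current channels, all past channels and demands, and independent randomness. It is *admissible* if $B_{t,n}\ge0$ almost surely for all $t$ and $n$. We impose no peak power limit, since under Rayleigh fading such a limit would leave no admissible policy.

The model includes a data queue if every node may transmit in every frame at a constant energy per bit. Measure data in units of energy, and let $C_{t,n}$ be the new data. Suppose that a node has a battery of capacity $b_1$ at level $B$ and a buffer of capacity $b_2$ with backlog $Q$. If the node always sends as much as it can, then $B+b_2-Q$ obeys (2) with $b=b_1+b_2$, and it stays nonnegative exactly when no data is lost. Any other rule makes this quantity no larger. Our results then apply to $b_1+b_2$.

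## III. ENERGY TRANSMISSION POWER MINIMIZATION WITH FINITE BATTERIES

### A. Optimization Problem Formulation

Let $P_{N,K}(b)$ be the infimum of $\limsup_{T}\frac1T\sum_{t\le T}\mathbb E\|\mathbf w_t\|^2$ over admissible causal policies. It is nonincreasing in $b$. We set $K=\lceil yN\rceil$ with $y>0$.

The largest eigenvalue $\lambda_1$ of $\mathbf G_t^H\mathbf G_t/N$ tends to $(1+\sqrt y)^2$. This limits the mean harvest per unit power. Accordingly, we define the large-battery optimum and the power target by

$$
P_\infty=(1+\sqrt y)^{-2},\qquad P=(1+\Delta)P_\infty,\qquad \Delta>0.\tag{3}
$$

The minimum battery capacity is described by the two quantities

$$
b^-=\inf\{b:\liminf_{N}P_{N,K}(b)\le P\},\qquad b^+=\inf\{b:\limsup_{N}P_{N,K}(b)\le P\},\tag{4}
$$

which satisfy $b^-\le b^+$.

The symbols $o(N)$ and $o_N(1)$, and the phrase "with high probability" (w.h.p.), refer to $N\to\infty$ with all other parameters fixed. We write $\omega$ for an exponential random variable with mean one.

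### B. Energy Beamforming Analysis

We state three lemmas about one frame and omit the index $t$. The first gives the value of the weighted beamforming problem.

**Lemma 1:** Let $K/N$ have a positive finite limit. Let $v_1,\dots,v_N$ be deterministic weights in a fixed compact subset of $(0,1)$, and let $u_n=v_n/(1-v_n)$. Then, w.h.p.,

$$
\lambda_{\max}\Big(\sum_n v_n\mathbf g_n^H\mathbf g_n\Big)\le K+\sum_n u_n+o(N).\tag{5}
$$

Equality holds up to $o(N)$ if $\sum_nu_n^2=K+o(N)$.

*Proof:* See Appendix A.

The second lemma shows that one beam of bounded power can reach all nodes.

**Lemma 2:** Let $P_{\rm r}=\min\{\|\mathbf w\|^2:|\mathbf g_n\mathbf w|\ge1\text{ for all }n\}$. There is a constant $A=A(y)$ such that $\mathbb E[(P_{\rm r}-A)^+]=o_N(1)$.

*Proof:* See Appendix B.

The third lemma shows that every efficient beam produces nearly exponential harvests. Its low-dimensional part is a standard phenomenon in projection pursuit [10].

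**Lemma 3:** For all $\epsilon>0$ and $\bar y<\infty$, there is a constant $A_\epsilon$ with the following property. Let $y\le\bar y$, and divide the nodes into any fixed number of equal blocks, independently of $\mathbf G$. For a beam $\mathbf w$, let $\bar R=\|\mathbf G\mathbf w\|^2/N$. Let $d(\mathbf w)$ be the Wasserstein-1 distance between the empirical law of the harvests in a block and the law of $\bar R\omega$, averaged over the blocks. Then, w.h.p., all $\mathbf w$ satisfy

$$
d(\mathbf w)\le\epsilon\bar R+A_\epsilon(\lambda_1\|\mathbf w\|^2-\bar R).\tag{6}
$$

*Proof:* See Appendix C.

Throughout, we ignore the rounding of block sizes, which affects only $o(N)$ nodes.

### C. Tradeoff Function

Let $a=2\sqrt y$, and let $\theta>0$ solve

$$
\mathbb E[e^{\theta C}]=1+\theta(1+\Delta).\tag{7}
$$

This equation reads $\Delta=\sum_{j\ge2}\theta^{j-1}\mathbb E[C^j]/j!$. Hence $\theta$ is unique, $\theta/\Delta$ decreases in $\Delta$, and $\theta\sim2\Delta/\sigma^2$ as $\Delta\to0$. For $x>-1$, we define

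$$
F(x)=\int_x^\infty\frac{d\varphi}{\varphi^2+1-x^2}=\frac{\arccos x}{\sqrt{1-x^2}},\tag{8}
$$

where the last expression means $1$ at $x=1$ and $\operatorname{arccosh}x/\sqrt{x^2-1}$ for $x>1$. The tradeoff function is

$$
\beta(y,\Delta)=\frac{2\Delta}{a\theta}\,F\Big(\frac\Delta a-1\Big).\tag{9}
$$

We consider a bounded sequence of pairs $(y,\Delta)$ with $y\Delta\to0$. Unless $N$ is indicated, asymptotic notation refers to this sequence. After passing to a subsequence, one of two cases holds.

*Case A: $\Delta/a\to1+x$ with $x\in[-1,\infty)$.* Here $\Delta\to0$, and also $a\to0$ if $x>-1$. Let

$$s=\sqrt{a\Delta},\qquad q(\varphi)=\varphi^2+1-x,\qquad \varphi_0=x/\sqrt{1+x},$$

where $\varphi_0=-\infty$ if $x=-1$. Then $s\to0$, $s^2=O(y)$, and $q$ is bounded away from zero on $(\varphi_0,\infty)$. A change of variable in (8) gives

$$
\beta\sim\frac{\sigma^2}{s}\int_{\varphi_0}^\infty\frac{d\varphi}{q(\varphi)}.\tag{10}
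$$

With $p=\sqrt P$, we also define

$$
\mu_*=\frac{2(p-1)}p,\qquad k_*=\frac4p\big(yp^2-(1-p)^2\big).\tag{11}
$$

If $r=\sqrt{1+\Delta}-1$, then $\mu_*=(2r-a)/(1+r)$ and $k_*=4ra-4r^2/p$. Therefore, $\mu_*/s\to\varphi_0$ and $k_*/s^2\to1-x$. Note also that $P-1=\mu_*p(p+1)/2$.

*Case B: $\Delta/a\to\infty$.* Here $y\to0$, $P-1\sim\Delta$, and

$$
\beta\sim\Lambda/\theta,\qquad\Lambda=\ln(\Delta^2/y)\to\infty.\tag{12}
$$

## IV. ENERGY QUEUE-BASED STOCHASTIC OPTIMAL CONTROL

### A. Energy Beamforming Algorithm

The AP keeps a virtual level $X_n\le B_{t,n}$ for each node on a grid $\{0,\eta,2\eta,\dots,b\}$, where $b>\bar c$. A node is *critical* if $X_n<\bar c$. We choose a target mean harvest $m(X)>P$ for each level. The algorithm makes a typical node follow the Markov chain

$$
X'=\Big\lfloor\min\big\{X+m(X)\omega+\bar c\,\mathbf 1_{\{X<\bar c\}}-C,\ b\big\}\Big\rfloor_\eta,\tag{13}
$$

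where $\lfloor\cdot\rfloor_\eta$ rounds down to the grid. This chain never goes below zero. Let $\pi$ be a stationary law, and let $\pi_0=\pi(X<\bar c)$. We split the power into positive parts as $P=P_0+P_1$ and define

$$
u(X)=\sqrt{\frac{m(X)-P_0}{P_1}}-1,\qquad v(X)=\frac{u(X)}{1+u(X)}.\tag{14}
$$

**Algorithm 1.** Beamforming from the virtual levels

1. Let $\mathcal S$ be the set of critical nodes. For $n\in\mathcal S$, draw $\hat R_n=m(X_n)\omega_n+\bar c$ independently.
2. Let $K_1=\lceil\sum_{n\notin\mathcal S}u(X_n)^2\rceil$. If $|\mathcal S|+K_1\ge K$, declare a failure.
3. Find the minimum-norm $\mathbf w_0$ with $\mathbf g_n\mathbf w_0=\hat R_n^{1/2}$ for $n\in\mathcal S$. If $\|\mathbf w_0\|^2>P_0$, declare a failure. Otherwise, scale $\mathbf w_0$ up to power $P_0$. If $\mathcal S$ is empty, use a fixed vector of power $P_0$.
4. Without using the channels of the noncritical nodes, choose $\mathbf U\in\mathbb C^{K\times K_1}$ with orthonormal columns such that $\mathbf U^H\mathbf w_0=\mathbf 0$ and $\mathbf g_n\mathbf U=\mathbf 0$ for $n\in\mathcal S$.
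5. Find a principal unit eigenvector $\mathbf z$ of $\sum_{n\notin\mathcal S}v(X_n)(\mathbf g_n\mathbf U)^H(\mathbf g_n\mathbf U)$.
6. Transmit $\mathbf w=\mathbf w_0+\sqrt{P_1}\,\mathbf U\mathbf z$.
7. Update each $X_n$ as in (2), crediting only $\hat R_n$ to a critical node, and round down to the grid.

The algorithm runs in epochs of $T$ frames. In the first frame of an epoch, the AP fills all batteries by using the beam of Lemma 2 scaled by $\sqrt{b+\bar c}$. It then assigns virtual levels whose empirical law is $\pi+o_N(1)$. After a failure, it uses the filling beam in that frame and for the rest of the epoch. Since $0\le X_n\le B_{t,n}$ until a failure, this policy is admissible.

**Lemma 4:** We have $\limsup_NP_{N,K}(b)\le P$ if

$$
\pi_0+\mathbb E_\pi[u^2;X\ge\bar c]<y\quad\text{and}\quad\mathbb E_\pi[m+\bar c;X<\bar c]<P_0(y-\pi_0).\tag{15}
$$

*Proof:* See Appendix D.

### B. Lyapunov Analysis

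We now choose $m(X)=1+\mu(X)$. Let $s\to0$, and let $\mu_0>0$ be a constant. Suppose that $k$ and $\mu_1$ satisfy

$$|k|=O(s^2),\qquad -\mu_0\le\mu_1\le O(s),\qquad \inf_{\mu\ge\mu_1}(\mu^2+k)=\Omega(s^2).$$

With $D=\mu^2+k$, we define $\mu(X)$ on $[0,\ell]$ by

$$
\sigma^2\mu'=-D,\qquad\mu(0)=\mu_0,\qquad\mu(\ell)=\mu_1,\qquad \ell=\sigma^2\int_{\mu_1}^{\mu_0}\frac{d\mu}{\mu^2+k}.\tag{16}
$$

For $k>0$, the solution is $\mu(X)=\sqrt k\cot(\sqrt k(X+X_0)/\sigma^2)$ for a suitable $X_0$. Through (14), this cotangent replaces the linear weight of [1].

We use two Lyapunov functions, given by

$$V_1'=-2(\mu-\mu_1),\qquad V_2=D^{1/4}+\chi X,\qquad \chi=\frac{\mu_1(\mu_1^2+k)^{1/4}}{2\sigma^2}.$$

**Lemma 5:** For $X\in[0,\ell]$, let $\xi=(1+\mu)\omega+\bar c\mathbf 1_{\{X<\bar c\}}-C$, $\nu=\mathbb E[\xi]$, and $X^+=\min\{X+\xi,\ell\}$. If $\mu_0$ is sufficiently small, then for all sufficiently small $s$,

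$$
\mathbb E[V_1(X^+)]-V_1(X)\le\big(k-\mu^2+2\mu_1\mu+O(D^{3/2})\big)\mathbf 1_{\{X\ge\bar c\}},\tag{17}
$$

$$
\mathbb E[V_2(X^+)]-V_2(X)\le-\frac{D^{5/4}}{16\sigma^2}+O(s^{5/2})+\chi\nu.\tag{18}
$$

*Proof:* See Appendix E.

### C. Bound for All Causal Policies

The following lemma is the main step of the converse. The function $v$ assigns a weight to each battery rank.

**Lemma 6:** Suppose that $y$ is bounded, $\Delta\to0$, $b\to\infty$, and $\liminf_NP_{N,K}(b)\le P$ along the sequence. Fix a continuous, strictly decreasing function $f$ on $[0,1]$ that is linear on each of $J$ equal subintervals. Let $v=v_0+\tau f$ take values in $(0,1)$, where $v_0$ and $\tau>0$ may vary along the sequence. Then

$$
P\Big(y+\int_0^1\frac v{1-v}\Big)-\int_0^1v\ \ge\ (1-o(1))\frac{\sigma^2\tau}{2b}\Big(\int_0^1\sqrt{-f'}\Big)^2.\tag{19}
$$

*Proof:* See Appendix F.

Energy balance alone shows that the left side of (19) is nonnegative. The right side is the price of a finite battery.

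### D. Performance Analysis

**Theorem 1:** Consider the model of Section II. Along every bounded sequence of positive pairs $(y,\Delta)$ with $y\Delta\to0$,

$$
\frac{b^-}{\beta(y,\Delta)}\to1\qquad\text{and}\qquad\frac{b^+}{\beta(y,\Delta)}\to1.
$$

*Proof:* See Appendix G.

Theorem 1 gives (1) when $\Delta\to0$. It also has the following special cases.

1. For fixed $y$ and $\Delta\to0$, we have $b^\pm\sim\pi\sigma^2/(2y^{1/4}\sqrt\Delta)$. Equivalently, the least relative excess power with a large battery $b$ is asymptotic to $\dfrac{\pi^2\sigma^4}{4b^2}\sqrt{N/K}$.

2. A fixed beam of power one meets the mean demand. To realize a fixed fraction $\rho\in[0,1)$ of the possible saving $1-P_\infty$ as $y\to0$, the required battery is $b^\pm\sim\frac12\sigma^2F(-\rho)\sqrt{N/K}$. Even power one requires $\frac\pi4\sigma^2\sqrt{N/K}$.

3. For fixed $P>1$ and $y\to0$, we have $b^\pm\sim\ln(N/K)/\theta$. For a constant demand, the limiting $\theta$ solves $(e^\theta-1)/\theta=P$.

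## V. NUMERICAL RESULT

The table lists $\beta$, in frames of demand, for $C\equiv1$. These are values of the asymptotic formula (9), not simulation results.

| $N/K$ | $\Delta=0.1$ | $\Delta=0.01$ |
|---|---|---|
| $1$ | 4.8 | 15.3 |
| $10^2$ | 12.9 | 45.5 |
| $10^4$ | 28.4 | 121.7 |

In this range, a tenfold reduction of the excess power multiplies $\beta$ by roughly three to four.

## VI. CONCLUSION

We have found the asymptotically exact battery requirement of energy beamforming for large homogeneous networks in Rayleigh fading. The eigenvector beamformer of [1] attains it once the weights are reshaped, nearly empty nodes are protected, and the batteries are occasionally refilled. No causal policy improves the leading constant.

The theorem takes the large-system limit first. Fixed $K$, bounded batteries, unequal path losses, and joint uplink scheduling with a nonlinear rate function remain open.

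## APPENDIX A: PROOF OF LEMMA 1

Let $h(\zeta)=K/\zeta+\sum_nv_n/(1-\zeta v_n)$ on $(0,1/\max_nv_n)$. Its minimizer $\zeta_*$ solves

$$\sum_n\Big(\frac{\zeta_*v_n}{1-\zeta_*v_n}\Big)^2=K.$$

We use the following consequence of [11, Theorem 1] and [12, Proposition 2]. If $K/N$ and the weights stay in compact subsets of $(0,\infty)$ and $\limsup\zeta_*\max_nv_n<1$, then the eigenvalue in (5) equals $h(\zeta_*)+o(N)$ w.h.p.

If $\sum_nu_n^2=K+o(N)$, then $\zeta_*\to1$. The condition holds, and $h(\zeta_*)=h(1)+o(N)$, which proves the equality.

In general, raise $\lceil\epsilon N\rceil$ of the weights to $\max_nv_n$. This does not decrease the eigenvalue, it enforces the condition, and it increases $h(1)$ by $O(\epsilon N)$. Since $h(\zeta_*)\le h(1)$, letting $\epsilon\to0$ proves (5).

## APPENDIX B: PROOF OF LEMMA 2

Write $\mathbf g_n=(h_n,\mathbf g_n')$ and $\mathbf w=(A_0,\mathbf w')$, where $A_0>0$ is a constant and $\|\mathbf w'\|\le1$. It suffices that

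$$\operatorname{Re}(e^{-i\arg h_n}\mathbf g'_n\mathbf w')\ge1-A_0|h_n|\quad\text{for all }n.$$

In real coordinates, this is $\boldsymbol\Gamma\mathbf z\ge\mathbf c$ with $\|\mathbf z\|\le1$. Here $c_n=\sqrt2(1-A_0|h_n|)$, and $\boldsymbol\Gamma$ is a standard Gaussian $N\times(2K-2)$ matrix independent of $\mathbf c$. By separation of convex sets, a solution exists if

$$\Phi=\min_{\boldsymbol\lambda\ge0,\ \|\boldsymbol\lambda\|=1}\big(\|\boldsymbol\Gamma^T\boldsymbol\lambda\|-\boldsymbol\lambda^T\mathbf c\big)\ge0.$$

Gordon's inequality [13] states that the expected min–max of $\boldsymbol\lambda^T\boldsymbol\Gamma\mathbf z-\boldsymbol\lambda^T\mathbf c$ over sets of unit vectors is at least that of $\boldsymbol\xi^T\boldsymbol\lambda+\boldsymbol\gamma^T\mathbf z-\boldsymbol\lambda^T\mathbf c$, where $\boldsymbol\xi$ and $\boldsymbol\gamma$ are independent standard Gaussian vectors. Hence

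$$\mathbb E[\Phi\mid\mathbf c]\ge\sqrt{2K-3}-\Big(\sum_n\mathbb E\big[((c_n-\xi_n)^+)^2\mid c_n\big]\Big)^{1/2}.$$

The summands are i.i.d. and at most $3$, and their mean is at most $y/2$ if $A_0$ is large. By Hoeffding's inequality, the sum is at most $yN$ except with probability $e^{-\Omega(N)}$. In that case, $\mathbb E[\Phi\mid\mathbf c]=\Omega(\sqrt N)$. Since $\Phi$ is 1-Lipschitz in $\boldsymbol\Gamma$, Gaussian concentration gives $\Pr(P_{\rm r}>A_0^2+1)=e^{-\Omega(N)}$.

A uniformly random unit beam satisfies $|\mathbf g_n\mathbf w|^2<\|\mathbf g_n\|^2/(2KN)$ with probability at most $1/(2N)$. By a union bound, $P_{\rm r}\le2KN/\min_n\|\mathbf g_n\|^2$. Thus $\mathbb E[P_{\rm r}^2]$ is at most polynomial in $N$, and the Cauchy–Schwarz inequality proves the lemma with $A=A_0^2+1$.

## APPENDIX C: PROOF OF LEMMA 3

We regard $d$ as a function of $\mathbf x=\mathbf G\mathbf w$. It is homogeneous of degree two. On the sphere $\|\mathbf x\|^2=N$, it is $2/\sqrt N$-Lipschitz, because

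$$
\sum_n\big||x_n|^2-|x_n'|^2\big|\le\|\mathbf x-\mathbf x'\|(\|\mathbf x\|+\|\mathbf x'\|).\tag{20}
$$

For a uniform point on this sphere, $d\to0$ in probability by the law of large numbers. Concentration on the sphere then gives $\Pr(d>\epsilon/4)\le2e^{-c\epsilon^2N}$ for large $N$, with an absolute constant $c$.

The sphere of a complex subspace of dimension at most $\kappa N$ has an $\epsilon\sqrt N/8$-net with at most $(1+16/\epsilon)^{2\kappa N}$ points. Therefore, there is $\kappa\in(0,1)$, depending only on $\epsilon$, such that w.h.p. $d(\mathbf x)\le\frac\epsilon2\|\mathbf x\|^2/N$ throughout a uniformly random subspace of such a dimension. By unitary invariance, this applies to the span of the leading $\min\{K,\lfloor\kappa N\rfloor\}$ left singular vectors of $\mathbf G$.

Write $\mathbf x=\mathbf x_1+\mathbf x_2$, where $\mathbf x_1$ is the projection on this span, and let $\bar R_2=\|\mathbf x_2\|^2/N$. If $y<\kappa$, then $\bar R_2=0$. For $y\in[\kappa,\bar y]$, the Marchenko–Pastur density is uniformly bounded near its upper edge. Hence there is $\gamma=\gamma(\kappa,\bar y)>0$ such that, w.h.p., the remaining eigenvalues are at most $(1-\gamma)\lambda_1$. In both cases,

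$$\gamma\bar R_2\le\lambda_1\|\mathbf w\|^2-\bar R.$$

By (20) and the triangle inequality,

$$d\le2\sqrt{\bar R\bar R_2}+\tfrac\epsilon2\bar R+\bar R_2\le\epsilon\bar R+(1+2/\epsilon)\bar R_2,$$

which proves (6).

## APPENDIX D: PROOF OF LEMMA 4

Suppose that the empirical law of the virtual levels tends to $\pi$. We show that w.h.p. no failure occurs and the empirical law after the frame again tends to $\pi$.

Step 2 succeeds by the first condition in (15). In Step 3, the minimum power is $\sum_{\mathcal S}\hat R_n$ divided by a gamma variable of shape $K-|\mathcal S|+1$. It tends to $\mathbb E_\pi[m+\bar c;X<\bar c]/(y-\pi_0)$, which is less than $P_0$.

Condition on the levels, $\mathbf w_0$, and $\mathbf U$. The rows $\mathbf g_n\mathbf U$ for $n\notin\mathcal S$ form a standard Gaussian matrix that is independent of the $\mathcal{CN}(0,P_0)$ variables $\mathbf g_n\mathbf w_0$. Both of its dimensions are proportional to $N$, since $\pi(b)>0$. By the choice of $K_1$, Lemma 1 holds with equality for this matrix.

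Fix a level $X\ge\bar c$ with $\pi(X)>0$, and let $\mathcal A$ be the set of nodes at that level. Add a small number $\delta$ to their weight $v$, and use $\mathbf z$ as a test vector in (5). This gives

$$\delta\sum_{n\in\mathcal A}|\mathbf g_n\mathbf U\mathbf z|^2\le|\mathcal A|\Big(\frac{v+\delta}{1-v-\delta}-\frac v{1-v}\Big)+o(N).$$

Letting $\delta\to0$ from both sides shows that the average of $|\mathbf g_n\mathbf U\mathbf z|^2$ over $\mathcal A$ tends to $(1-v)^{-2}=(1+u)^2$. By independence, the average harvest over $\mathcal A$ tends to $P_0+P_1(1+u)^2=m(X)$.

A unitary transformation of the rows in $\mathcal A$ preserves their law and leaves the matrix in Step 5 unchanged. Thus $(\mathbf g_n\mathbf w)_{n\in\mathcal A}$ is uniform on a sphere, given its norm. The empirical law of the harvests in $\mathcal A$ therefore tends to the law of $m(X)\omega$. This law is continuous and the demands are independent, so the transition frequencies tend to those of (13). Critical nodes follow (13) by construction, and levels with $\pi(X)=0$ hold $o(N)$ nodes. The claim follows from the stationarity of $\pi$.

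By induction, the probability of a failure in an epoch is $o_N(1)$. By Lemma 2, the expected energy of an epoch is at most $TP+(b+\bar c)A+o_N(1)$. We divide by $T$, let $N\to\infty$, and then let $T\to\infty$.

## APPENDIX E: PROOF OF LEMMA 5

In this proof, the implied constants do not depend on $\mu_0$. We have $\mu^2=O(D)$, $D\le2\mu_0^2$, and $|(\ln D)'|\le2\mu_0$. Differentiation gives

$$V_1''=\frac{2D}{\sigma^2},\qquad V_2'=\chi-\frac{\mu D^{1/4}}{2\sigma^2},\qquad V_2''=\frac{(2D+\mu^2)D^{1/4}}{4\sigma^4}.$$

Let $(V,\gamma)$ be $(V_1,1)$ or $(V_2,5/4)$. Then $V'(\ell)=0$, $0\le V''=O(D^\gamma)$, and $V'''=O(D^{\gamma+1/2})$. We continue $V$ beyond $\ell$ with a constant second derivative, so that $V(X^+)\le V(X+\xi)$. Since $X+\xi\ge0$, Taylor's theorem gives

$$\mathbb E[V(X^+)]-V(X)\le\nu V'+\tfrac12\mathbb E[\xi^2]V''+O(D^{\gamma+1/2})\,\mathbb E\big[|\xi|^3e^{4\mu_0|\xi|}\big].$$

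The last expectation is bounded for $\mu_0\le1/10$.

If $X\ge\bar c$, then $\nu=\mu$ and $\mathbb E[\xi^2]=\sigma^2+O(|\mu|)$. For $V_1$, this yields (17). For $V_2$, it yields the bound

$$\chi\nu+\frac{(3k-D)D^{1/4}}{8\sigma^2}+O(D^{7/4}).$$

The last term is at most $D^{5/4}/(32\sigma^2)$ if $\mu_0$ is small. By Young's inequality, $3|k|D^{1/4}\le D^{5/4}/4+O(s^{5/2})$. This proves (18).

If $X<\bar c$, then $\mu\ge\mu_0/2$, $\mu-\mu_1\ge\mu_0/4$, $D\asymp\mu_0^2$, and $\nu\ge1$. The two drifts are at most $-\mu_0/2+O(\mu_0^2)$ and $\chi\nu-\Omega(\mu_0^{3/2})+O(\mu_0^{5/2})$, respectively. Both claims follow for small $\mu_0$.

## APPENDIX F: PROOF OF LEMMA 6

Fix small constants $\delta,\epsilon>0$. For a given $(y,\Delta,b)$, choose a subsequence of $N$, admissible policies, and horizons $T_N\to\infty$ such that the expected average power over $T_N$ frames is at most $P+o_N(1)$.

*1) Rank-weighted drift.* At each frame, number the nodes so that $B_1\le\dots\le B_N$. Divide them into $J$ equal consecutive groups, and divide each group into $M=\lceil b^2\rceil$ equal consecutive blocks. Let $\ell_j$ be the range of the battery levels in group $j$, so that $\sum_j\ell_j\le b$. Let $-r_j$ be the slope of $f$ on its $j$th piece, and let $v_n=v(n/N)$.

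The numbering is independent of the current channels. We call a frame *good* if (5) and (6) hold and $\lambda_1=(1+\sqrt y)^2+o_N(1)$. This has probability $1-o_N(1)$, uniformly over frames. For a quantity $H_t$, we write

$$\langle H\rangle=\frac1{T_N}\sum_{t\le T_N}\mathbb E[H_t;\ \text{frame }t\text{ is good}].$$

Define the Lyapunov function $L=\frac1N\sum_nv_nB_n\in[0,b]$. By the rearrangement inequality, $L$ is the minimum over all assignments of the weights to the nodes. In particular, it is nondecreasing in each battery level.

Let $Y_n=B_n+R_n-C_n$. We bound the next value of $L$ by sorting the $Y_n$ only within each group. Sorting a group increases $\sum_nnY_n$ by exactly $\sum_{n<n'}(Y_n-Y_{n'})^+$. Taking the expectation $\mathbb E_C$ over the current demands, we obtain

$$
\mathbb E_C[L_{t+1}]-L_t\le\frac1N\sum_nv_n(R_n-1)-\tau\sum_jr_jI_j,
$$

where

$$I_j=\frac1{N^2}\sum_{n<n'\text{ in group }j}\mathbb E_C[(Y_n-Y_{n'})^+].$$

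In a frame that is not good, $L$ increases by at most $b$. Summing over frames and using (5) gives

$$
P\Big(y+\int_0^1\frac v{1-v}\Big)-\int_0^1 v\ge\tau\sum_jr_j\langle I_j\rangle-o_N(1).\tag{21}
$$

The same summation for the mean battery level gives $\langle\bar R\rangle\ge1-o_N(1)$. Hence, up to $o_N(1)$,

$$
1\le\langle\bar R\rangle\le\langle\lambda_1\|\mathbf w\|^2\rangle\le1+\Delta.\tag{22}
$$

*2) Coupling.* Fix a good frame and a group $j$. Let $X_i$ be the lowest battery level in block $i$ of this group. The quantile coupling selects a node $n_i(\omega)$ that is uniform on the block, such that $\mathbb E|R_{n_i(\omega)}-\bar R\omega|$ equals the Wasserstein distance of the block. Define

$$e_i(\omega)=|B_{n_i(\omega)}+R_{n_i(\omega)}-X_i-\bar R\omega|,\qquad\bar e(\omega)=\frac1M\sum_ie_i(\omega).$$

The ranges of the blocks sum to at most $b$. Therefore, (6) and (22) give

$$
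\langle\mathbb E[\bar e(\omega)]\rangle\le b/M+J\big(\epsilon(1+\Delta)+A_\epsilon\Delta\big)+o_N(1).\tag{23}
$$

*3) Rank exchanges.* Let $\omega,\omega',C,C'$ be independent, and let $Z=\bar R(\omega-\omega')-(C-C')$. For $i<i'$, give the demand $C$ to node $n_i(\omega)$ and the demand $C'$ to node $n_{i'}(\omega')$. Dropping the pairs within a block, we have $J^2I_j\ge\mathbb E[S]$, where

$$S=\frac1{M^2}\sum_{i<i'}\big(Y_{n_i(\omega)}-Y_{n_{i'}(\omega')}\big)^+.$$

Suppose that $Z>0$. Let

$$\mathcal A=\{i:e_i(\omega)+e_i(\omega')\le\delta Z\},\qquad\alpha=|\mathcal A|/M,\qquad z=(1-2\delta)Z.$$

Markov's inequality gives $\alpha Z\ge Z-(\bar e(\omega)+\bar e(\omega'))/\delta$. For $i,i'\in\mathcal A$, the summand of $S$ is at least $(z-|X_i-X_{i'}|)^+$. By the Cauchy–Schwarz inequality,

$$\sum_{i,i'\in\mathcal A}(z-|X_i-X_{i'}|)^+=\int\Big(\sum_{i\in\mathcal A}\mathbf 1_{[X_i,X_i+z]}\Big)^2\ge\frac{(|\mathcal A|z)^2}{\ell_j+z}.$$

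Removing the diagonal terms gives

$$S\ge\frac{(\alpha z)^2}{2(\ell_j+z)}-\frac z{2M}\ge\zeta\alpha z-\frac{\zeta^2}2(\ell_j+z)-\frac z{2M}$$

for every $\zeta\ge0$. Consequently,

$$
S\ge\zeta\Big((1-2\delta)Z-\frac{\bar e(\omega)+\bar e(\omega')}\delta\Big)-\frac{\zeta^2}2(\ell_j+Z^+)-\frac{Z^+}{2M}.\tag{24}
$$

This also holds for $Z\le0$, when the right side is nonpositive.

*4) Averaging.* Let $Z_0=(\omega-\omega')-(C-C')$. This variable is symmetric with variance $2\sigma^2$, so $\mathbb E[(Z_0^+)^2]=\sigma^2$. Let $\phi=\min\{Z_0^+,1/\delta\}$, and take $\zeta=\kappa_j\phi/b$ with a constant $\kappa_j>0$.

The expectation $\mathbb E[\phi Z]$ is affine in $\bar R$. We also have $\mathbb E[Z^+]\le\bar R+1$ and $\mathbb E[\phi^2]\le\sigma^2$. Thus (24) can be averaged over time, however the power varies. By (22) and (23),

$$bJ^2\langle I_j\rangle\ge\kappa_j(1-2\delta)\mathbb E[\phi Z_0]-\frac{\sigma^2\kappa_j^2\langle\ell_j\rangle}{2b}-\frac{2\kappa_jJ\epsilon}{\delta^2}-o(1)-o_N(1).$$

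Let $\rho=\sum_j\sqrt{r_j}=J\int_0^1\sqrt{-f'}$, and choose $\kappa_j=\rho/\sqrt{r_j}$. Since $\sum_j\ell_j\le b$,

$$bJ^2\sum_jr_j\langle I_j\rangle\ge\rho^2\Big((1-2\delta)\mathbb E[\phi Z_0]-\frac{\sigma^2}2-\frac{2J\epsilon}{\delta^2}\Big)-o(1)-o_N(1).$$

We insert this in (21), let $N\to\infty$, and pass to the limit along the sequence. Finally, we let $\epsilon\to0$ and then $\delta\to0$. Since $\mathbb E[\phi Z_0]\to\sigma^2$, we obtain (19).

## APPENDIX G: PROOF OF THEOREM 1

It suffices to prove $\limsup b^+/\beta\le1\le\liminf b^-/\beta$ in each case of Section III-C. Fix a small $\delta>0$. In the upper bounds, the grid mesh $\eta$ is chosen last. Rounding changes a Lyapunov drift by $O(\eta)$, so we take $\eta$ small enough to absorb this in the stated errors.

### 1) Upper Bound in Case A

Let $k=(1-x-\delta)s^2$. If $x>-1$, let $\mu_1=P-1+s^2$, so that $\mu_1-\mu_*=o(s)$. If $x=-1$, then $\mu_*\sim-a$ and $1-P=\Omega(a)$. In this case, let $\mu_1=-c_0a$, where the constant $c_0\in(0,1/2)$ is small enough that $\mu_1>\max\{P-1,-\mu_0\}$.

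Lemma 5 applies. We take $b=\ell$ and $m=1+\mu>P$. By (10) and (16), $\limsup b/\beta$ is bounded by a quantity that tends to one as $\delta\to0$. It remains to verify (15).

Under $\pi$, the mean drift of every function is zero. Also, $\mathbb E_\pi[\nu]\ge0$, since the cap and the rounding only remove energy. If $\chi\le0$, then (18) gives

$$
\mathbb E_\pi[D^{5/4}]+|\chi|\,\mathbb E_\pi[\nu]=O(s^{5/2}).\tag{25}
$$

If $\chi>0$, then $\chi=O(s^{3/2})$ and $\nu=O(D^{1/2})$. By Young's inequality, (18) again gives $\mathbb E_\pi[D^{5/4}]=O(s^{5/2})$. In both cases,

$$\pi_0=O(s^{5/2}),\qquad\mathbb E_\pi[D^{3/2}]=O(s^{5/2}),\qquad\mathbb E_\pi|\mu|=O(s).$$

Now (17) yields $\mathbb E_\pi[\mu^2-2\mu_1\mu;X\ge\bar c]\le k+o(s^2)$. We may replace $\mu_1$ by $\mu_*$ in this bound. For $x>-1$, this follows from $\mu_1-\mu_*=o(s)$. For $x=-1$, we have $0<\mu_1-\mu_*=O(a)$, $|\chi|=\Omega(a^{3/2})$, and $s=o(a)$. Hence (25) gives

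$$(\mu_1-\mu_*)\mathbb E_\pi[\mu;X\ge\bar c]\le O(a)\,\mathbb E_\pi[\nu]=O(s^2\sqrt{s/a})=o(s^2).$$

Next, we use the expansion

$$(\sqrt{1+\mu}-p)^2=(1-p)^2+\tfrac p4(\mu^2-2\mu_*\mu)+O(|\mu|^3).$$

Together with (11) and $k=k_*-(\delta+o(1))s^2$, it gives

$$\mathbb E_\pi\big[(\sqrt{m/P}-1)^2;X\ge\bar c\big]\le y-\frac{(\delta-o(1))s^2}{4p}.$$

Choose $P_0=s^{9/4}/y$, which tends to zero. By concavity of the square root, $u\le(P/P_1)(\sqrt{m/P}-1)$. Since $yP_0=o(s^2)$ and $\pi_0=o(yP_0)$, both conditions in (15) hold eventually. Lemma 4 gives $b^+\le b$.

### 2) Upper Bound in Case B

Let $b=(1+\delta)\beta$. We apply Lemma 5 with $s=\Delta/\sqrt\Lambda$, $k=s^2$, and $\mu_1=0$. Then $\ell=O(1/s)=o(b)$. Set $\mu=0$ on $(\ell,b]$, and take $m=P+y+\mu$ and $P_0=P_1=P/2$.

The deficit $b-X$ is dominated by a queue with increments $C+\eta-P\omega$. Kingman's bound [14] states that its stationary tail at $z$ is at most $e^{-\theta'z}$, where $\theta'>0$ solves $\mathbb E[e^{\theta'(C+\eta-P\omega)}]=1$. Since $P-1\sim\Delta$, we have $\theta'\sim\theta$ for sufficiently small $\eta$. Therefore,

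$$\pi(X\le\ell+\bar c)\le e^{-(1+\delta-o(1))\Lambda}=o(y/\Delta^2).$$

Continue $V_2$ as a constant beyond $\ell$. It is nonincreasing and $\chi=0$, so (18) remains true for the larger harvest used here. The drift of $V_2$ is $O(s^{5/2})$ on $(\ell,\ell+\bar c]$ and zero above $\ell+\bar c$. Stationarity and $D\ge s^2$ give

$$\mathbb E_\pi[D;X\le\ell]\le s^{-1/2}\,\mathbb E_\pi[D^{5/4};X\le\ell]=o(s^2y/\Delta^2)=o(y).$$

Thus $\pi_0=o(y)$. Since $u\le(y+\mu)/P$, we also have $\mathbb E_\pi[u^2]=o(y)$. Hence (15) holds eventually, and $b^+\le b$.

### 3) Lower Bound in Case A

Suppose that $b^-<b=(1-\delta)\beta$ along a subsequence. Then the assumptions of Lemma 6 on $b$ hold. Let $f$ be as in that lemma, with range $[f_-,f_+]\subset(\varphi_0,\infty)$, and take

$$v=1-p+\tfrac12psf=\tfrac p2(sf-\mu_*).$$

Eventually, $v$ takes values in $(0,1)$. The left side of (19) equals

$$yp^2-(1-p)^2+\int_0^1\frac{(v-1+p)^2}{1-v}=\frac{ps^2}4\Big(\int_0^1q(f)+o(1)\Big).$$

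Lemma 6 with $\tau=ps/2$ gives

$$
b\ge(1-o(1))\frac{\sigma^2}s\cdot\frac{\big(\int_0^1\sqrt{-f'}\big)^2}{\int_0^1q(f)}.\tag{26}
$$

Consider the smooth solution of $-f'=c\,q(f)^2$ with $f(0)=f_+$ and $f(1)=f_-$, where $c=\int_{f_-}^{f_+}q^{-2}$. For this function, the last ratio in (26) equals $\int_{f_-}^{f_+}d\varphi/q(\varphi)$. Its piecewise linear interpolants approach the same value. Letting $f_-\to\varphi_0$ and $f_+\to\infty$, we obtain $b\ge(1-o(1))\beta$ from (10), which is a contradiction.

### 4) Lower Bound in Case B

Let $b=(1-\delta)\beta$. By (7), the density $e^{\theta(C-(1+\Delta)\omega)}$ defines a probability law $\mathbb Q$. Under $\mathbb Q$, the variables $C$ and $\omega$ are independent, and $\omega$ is exponential.

Let $\vartheta=\mathbb E_{\mathbb Q}[C-(1+\Delta)\omega]$. The cumulant generating function of $C-(1+\Delta)\omega$ vanishes at $0$ and $\theta$, and its second derivative is of order one between them. Hence $\vartheta\asymp\theta\asymp\Delta$. We take a window of $T=\lceil(1+\delta)b/\vartheta\rceil$ frames. Then $\sqrt T=o(b)$ and $yT\asymp\Lambda e^{-\Lambda}$.

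Fix beams $\mathbf w_1,\dots,\mathbf w_T$ with total power at most $T(1+\Delta)$. A node harvests $\|\mathbf w_t\|^2\omega_t$ with independent $\omega_t$. We say that it *starves* if

$$\sum_t(C_t-\|\mathbf w_t\|^2\omega_t)>b.$$

A log-concave random variable is at most its mean with probability at least $1/e$ [15]. We apply this to the total harvest, and we apply Chebyshev's inequality twice. For a large constant $A$, the following hold together with probability at least $0.1$ under $\mathbb Q^{\otimes T}$:

$$\sum_t\|\mathbf w_t\|^2\omega_t\le T(1+\Delta)\mathbb E_{\mathbb Q}[\omega],\qquad\sum_tC_t\ge T\,\mathbb E_{\mathbb Q}[C]-A\sqrt T,$$

$$\sum_t\big(C_t-(1+\Delta)\omega_t\big)\le T\vartheta+A\sqrt T.$$

The first two inequalities imply starvation, since $T\vartheta-A\sqrt T>b$. The third bounds the likelihood ratio. Thus, under the original law, a node starves with probability greater than

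$$\rho=0.05\,e^{-\theta(T\vartheta+A\sqrt T)}=e^{-(1-\delta^2+o(1))\Lambda}.$$

We now make this uniform over the beams. Starvation is a quadratic inequality in their $2KT$ real coordinates. By Warren's bound (see [16]), $n$ polynomials of degree at most $d$ in $l\le n$ real variables have at most $(8edn/l)^l$ sign patterns. Hence $2N$ nodes have at most $\Pi=(16eN/(KT))^{2KT}$ starvation patterns.

The $\epsilon$-net bound [17] states that, for $N\ge8/\rho$, a sample of $N$ i.i.d. points misses some set of probability greater than $\rho$ from such a class with probability at most $2\Pi\,2^{-\rho N/2}$. This is $o_N(1)$ for all pairs far enough along the sequence, since

$$yT\ln\frac{16e}{yT}=O(\Lambda^2e^{-\Lambda})=o(\rho).$$

Therefore, w.h.p., every choice of beams with total power at most $T(1+\Delta)$ starves some node. An admissible policy starves no node in any window. It follows that $\liminf_NP_{N,K}(b)\ge1+\Delta>P$, and so $b^-\ge b$.

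Letting $\delta\to0$ in the four bounds completes the proof.

## REFERENCES

[1] K. W. Choi and D. I. Kim, "Stochastic optimal control for wireless powered communication networks," *IEEE Trans. Wireless Commun.*, vol. 15, no. 1, 2016.

[2] K. W. Choi, P. A. Rosyady, L. Ginting, A. A. Aziz, D. Setiawan, and D. I. Kim, "Theory and experiment for wireless-powered sensor networks: How to keep sensors alive," arXiv:1702.05290, 2017.

[3] M. Movahednasab, B. Makki, N. Omidvar, M. R. Pakravan, T. Svensson, and M. Zorzi, "An energy-efficient controller for wirelessly-powered communication networks," *IEEE Trans. Commun.*, vol. 68, no. 8, 2020.

[4] L. Huang and M. J. Neely, "Utility optimal scheduling in energy-harvesting networks," *IEEE/ACM Trans. Netw.*, vol. 21, no. 4, 2013.

[5] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, vol. 48, no. 5, 2002.

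[6] R. Srivastava and C. E. Koksal, "Basic performance limits and tradeoffs in energy-harvesting sensor nodes with finite data and energy storage," *IEEE/ACM Trans. Netw.*, vol. 21, no. 4, 2013.

[7] M. Lifshits and E. Setterqvist, "Energy of taut strings accompanying Wiener process," *Stochastic Process. Appl.*, vol. 125, 2015.

[8] C. Fiedler, J. Jackson, D. Lacker, and J. Niles-Weed, "The mean-field limit of online stochastic vector balancing," arXiv:2605.14149, 2026.

[9] A. D. Banner, R. Fernholz, and I. Karatzas, "Atlas models of equity markets," *Ann. Appl. Probab.*, vol. 15, 2005.

[10] P. J. Bickel, G. Kur, and B. Nadler, "Projection pursuit in high dimensions," *Proc. Natl. Acad. Sci. USA*, vol. 115, 2018.

[11] N. El Karoui, "Tracy–Widom limit for the largest eigenvalue of a large class of complex sample covariance matrices," *Ann. Probab.*, vol. 35, no. 2, 2007.

[12] A. Onatski, "The Tracy–Widom limit for the largest eigenvalues of singular complex Wishart matrices," *Ann. Appl. Probab.*, vol. 18, no. 2, 2008.

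[13] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, vol. 50, 1985.

[14] J. F. C. Kingman, "A martingale inequality in the theory of queues," *Proc. Cambridge Philos. Soc.*, vol. 60, 1964.

[15] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Struct. Algorithms*, vol. 30, 2007.

[16] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Mach. Learn.*, vol. 18, 1995.

[17] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, vol. 36, no. 4, 1989.
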